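# What Do Node Labeling Methods Have in Common?

Claude

*Autonomous unpublished manuscript*

## Abstract

Node labeling lets a message passing neural network (MPNN) represent links and other node tuples. Xu and Zou [12] show that every method in their hierarchy of labeling and higher-order models captures the paths between the target nodes. In this paper, we ask the converse question: if a function can be computed no matter which target is left unlabeled, must it be a function of paths? We answer it without restricting the update functions, and the answer depends on whether the aggregation can count. For set aggregation, such as max, the converse holds. The shared functions of $k$-tuples are exactly the functions of finitely many tree queries, trees with $3kL^2$ nodes suffice for $L$-layer networks, and for links the trees can be replaced by paths. For sum aggregation the converse fails, already for ReLU networks. Moreover, deciding whether two links agree on all shared functions is NP-hard, so no polynomial-time invariant can take the place of paths unless P = NP. Finally, continuous networks with mean aggregation share only constant link functions.

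## 1 Introduction

Plain MPNNs represent each node separately, and so they miss how the nodes of a tuple are placed relative to one another. Node labeling repairs this by tagging target nodes before message passing [14]. To represent a link $(u,v)$, NBFNet [15] labels $u$ and reads the result at $v$. It could equally label $v$ and read at $u$. The two runs see different things: the first can count the triangles at $u$, and the second those at $v$.

The power of each single method is well understood. Huang et al. [7] characterize networks of the NBFNet type by a Weisfeiler-Lehman test and by a logic, and Lachi et al. [9] compare many link models. Xu and Zou [12] place node labeling and higher-order GNNs in one hierarchy and then look for the common source of their advantage over plain MPNNs. They find that all of them determine the colored paths between the targets. This is a lower bound on what the methods share, and it leaves open whether they share more.

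Two earlier results suggest that they do not. Zhang et al. [13] prove that the run labeling $u$ counts the homomorphisms from a connected pattern exactly when the pattern becomes a forest after deleting $u$. A pattern counted from both ends therefore consists of trees glued at $u$ and $v$. Béal et al. [1] connect equivalent automata by chains of coverings and co-coverings, which is an analogous statement for information that flows in one direction. Neither result applies to an arbitrary function computed by undirected message passing. Such a function can use negation, and it can exploit the fact that exactly one node carries the label.

In this paper, we study these arbitrary functions. First, we prove an exact converse for set aggregation, for tuples of every order and with an explicit normal form. Second, we show that with sum aggregation the shared information is strictly richer than paths and is NP-hard to compare. Third, we show that mean aggregation shares nothing. The results apply in particular to any single NBFNet run whose score is symmetric in $u$ and $v$, as the score of an undirected link should be.

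## 2 Preliminary

### 2.1 Basic concepts

**Notations.** We write $[k]=\{1,\dots,k\}$ and use $\{\{\}\}$ for multisets. Graphs are simple and undirected, and they are finite unless stated otherwise. Node features come from a fixed finite set $\Sigma$, and $\mathcal N(x)$ is the set of neighbors of $x$. An *instance* $X=(G,\mathbf u)$ is a graph with $k\ge2$ distinct *targets* $\mathbf u=(u_1,\dots,u_k)$. A *link* is an instance with $k=2$, whether or not its targets are adjacent. As in [12], a path in an input graph may repeat nodes. A *homomorphism* is a map that sends edges to edges.

**Message passing.** An MPNN has finitely many layers, and its last layer outputs a real number at each node. We consider three kinds of layers.

- *Set aggregation:* $\boldsymbol h_x\leftarrow\phi(\boldsymbol h_x,\{\boldsymbol h_y\mid y\in\mathcal N(x)\})$ with arbitrary $\phi$. This includes max and min.
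- *Multiset aggregation:* $\boldsymbol h_x\leftarrow\phi(\boldsymbol h_x,\{\{\boldsymbol h_y\mid y\in\mathcal N(x)\}\})$ with arbitrary $\phi$. This includes sum, and with injective $\phi$ it is the 1-WL test.
- *Mean aggregation:* $\boldsymbol h_x\leftarrow\phi(\boldsymbol h_x,\operatorname{mean}_{y\in\mathcal N(x)}\psi(\boldsymbol h_x,\boldsymbol h_y))$ with continuous $\phi,\psi$.

Empty maxima and means are zero. The *set colors* are the colors of the 1-WL test without counting: $c_0(x)$ is the feature of $x$, and
$$c_{D+1}(x)=\big(c_D(x),\{c_D(y)\mid y\in\mathcal N(x)\}\big).$$
They do not depend on the targets.

### 2.2 Node labeling and paths

**Node labeling.** An $i$-$j$-$\mathrm{NL_{MP}}$ [12] labels $i$ targets and runs a $j$-order MPNN to represent the other $j$. For fixed $k=i+j$, the weakest model is the $(k-1)$-$1$-$\mathrm{NL_{MP}}$ [12, Theorem 5]. It comes in $k$ versions. For $r\in[k]$, *run $r$* gives the label $i$ to $u_i$ for each $i\ne r$, applies an MPNN, and reads the output at $u_r$. We call such a model an *$r$-network*.

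**Path information.** The invariant $\mathrm{Corr}(u,v)$ of [12] is the multiset of 1-WL color sequences of all paths from $u$ to $v$, with colors computed without labels.

**Problem setup.** We make the notion of common information precise as follows.

**Definition 1.** (Shared functions.) Fix a kind of aggregation. A real function $f$ on instances is *shared* if, for every $r\in[k]$, some $r$-network of that kind computes $f$ on all instances.

The $k$ networks may have unrelated parameters. Two instances separated by a shared function are separated by every $i$-$j$-$\mathrm{NL_{MP}}$ test with $i+j=k$, under every ordering of the targets. If the output of one $r$-network is invariant under permuting the targets, then that output is shared. Our goal is to determine the shared functions.

## 3 Without counting, only paths and trees are shared

In this section we consider set aggregation. All proofs are in Appendix A.

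### 3.1 A normal form for shared functions

**Definition 2.** (Tree queries.) A *tree query of depth $D$* is a finite tree with $k$ distinct roots $t_1,\dots,t_k$ and a value of $c_D$ prescribed at each node. It *holds* in $(G,\mathbf u)$ if some homomorphism from the tree to $G$ sends each $t_i$ to $u_i$ and each node to a node of the prescribed color. A *path query* is a tree query with $k=2$ whose tree is a path from $t_1$ to $t_2$.

**Theorem 3.** (Normal form.) *Under set aggregation, the following hold for every $k\ge 2$.*

- *If $f$ is shared by networks with at most $L\ge1$ layers, then $f(X)$ depends only on which tree queries of depth $L$ with at most $3kL^2$ nodes hold in $X$.*
- *Every function of finitely many tree queries is shared, by ReLU networks with max aggregation.*

A single run can test much more than tree queries. For example, it can test whether every neighbor of $v$ is adjacent to $u$, or whether some common neighbor lies in a triangle with $u$. By Theorem 3, a shared function can always be rewritten without such tests.

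The proof unfolds the graph into trees hanging between the labeled targets, which the current run cannot detect. One unfolding per target is not enough, because the copies of an unlabeled target keep its connections to the labeled ones. We therefore unfold repeatedly, cycling through the targets. We show that this gradually removes all information except tree queries.

### 3.2 Links and higher-order tuples

For links, we obtain the converse of the path property in [12].

**Corollary 4.** *Under set aggregation, a link function is shared if and only if it is a function of finitely many path queries. In particular, every shared link function is determined by $\mathrm{Corr}(u,v)$.*

Thus a max-aggregation NBFNet run with a symmetric score is a path heuristic, whatever its activations are.

For $k\ge3$, paths between pairs of targets do not suffice. Take a triangle in the $4\times4$ rook's graph and a triangle in the Shrikhande graph. These graphs are strongly regular with the same parameters, so all pairwise values of $\mathrm{Corr}$ agree. Only in the rook's graph do the three targets have a common neighbor, and this is a tree query.

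## 4 Counting breaks the converse

With multiset aggregation, one might expect path counts to take the place of path queries. In this section we show that they do not. All proofs are in Appendix B.

### 4.1 Shared information as reachability

For connected instances, write $X\equiv_r X'$ if their $r$-th targets receive the same 1-WL color in every round of run $r$. Let $\sim$ be the equivalence relation generated by $\equiv_1,\dots,\equiv_k$.

**Proposition 5.** *Under multiset aggregation, connected instances $X,X'$ agree on all shared functions if and only if $X\sim X'$. If $X\not\sim X'$, they are separated by a function shared by ReLU networks with sum aggregation.*

Each relation $\equiv_r$ can be tested in polynomial time. The relation $\sim$ asks whether one instance can be rewired into the other by steps that are each invisible to some run.

### 4.2 The hardness of shared information

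**Theorem 6.** *Suppose $|\Sigma|\ge7$. Deciding whether two connected links satisfy $X\sim X'$ is NP-hard, even when they have the same $\mathrm{Corr}$.*

In our construction, the run labeling $u$ sees a Boolean formula but cannot see a truth assignment stored in the graph. The run labeling $v$ sees the assignment. It can confuse $u$ with another node only when the assignment satisfies the formula, and only then does it permit a new rewiring.

Unless P = NP, no polynomial-time test describes the shared information exactly. The failure of paths needs no complexity assumption.

**Corollary 7.** *Suppose $|\Sigma|\ge7$. There is a $1$-$1$-$\mathrm{NL_{MP}}$ with sum aggregation and ReLU activations whose output is symmetric in $u,v$ on every graph, but is not determined by $\mathrm{Corr}(u,v)$.*

## 5 What does averaging share?

A mean sees proportions of neighbors. A proportion that is visible in one run can be made arbitrarily small without affecting the other run. This gives the following result, proved in Appendix C.

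**Proposition 8.** *Under mean aggregation, every shared link function is constant.*

A single mean-aggregation run therefore cannot produce a nonconstant symmetric link score. Symmetry has to be imposed from outside, for instance by combining the two runs as in [15].

## 6 Conclusion

In this paper, we determined when path information accounts for everything that node labeling methods share. It does for set aggregation, with trees replacing paths for larger tuples. It does not for sum aggregation, where the shared information is NP-hard to compare. Our results concern exact computation on all graphs and do not address approximation on a given data distribution. We do not know whether the quadratic dependence on $L$ in Theorem 3 is necessary. The relation $\sim$ can be decided in polynomial space by guessing a chain, and its exact complexity remains open.

## A Proof of Theorem 3 and Corollary 4

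Fix a function $f$ shared by set-aggregation networks with at most $L$ layers. Such networks correspond to modal formulas with nominals, whose invariance properties are studied in [6]. The filtration in Lemma 9 and the single unfolding below are standard tools [2, 11]. The main work is the analysis of repeated unfoldings.

### A.1 Types, traces and unfoldings

We allow infinite instances in this appendix. The *mark* $m(x)$ is $i$ if $x=u_i$, and $0$ if $x$ is not a target. For $I\subseteq[k]$, let $m_I(x)=m(x)$ if $m(x)\in I$, and $m_I(x)=0$ otherwise. Define
$$\tau^{D,I}_0(x)=(c_D(x),m_I(x)),\qquad \tau^{D,I}_{d+1}(x)=\big(c_D(x),m(x),\{\tau^{D,I}_d(y)\mid y\in\mathcal N(x)\}\big).$$
The marks in $I$ are thus visible one step farther than the others. Induction on the depth gives three facts.

- **(T1)** $\tau_{d+1}^{D,I}$ determines $\tau_d^{D,I}$.
- **(T2)** $\tau_d^{D+1,[k]}$ determines $\tau_{d+1}^{D,\emptyset}$.
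- **(T3)** $\tau_L^{0,[k]}(u_r)$ determines the output of the $r$-network.

**Lemma 9.** *The $k$ networks also agree on infinite instances.*

*Proof.* Let $X$ be an instance. The type $\tau_L^{0,[k]}$ takes finitely many values on $X$. Create one node for each value with a nonzero mark and two nodes for each other value, with the features and marks that the values prescribe. Join two distinct nodes when their values occur on adjacent nodes of $X$.

The neighbors of a new node of value $\sigma$ carry exactly the values that occur next to $\sigma$ in $X$. The second copy covers the case where $\sigma$ occurs next to itself. For $d<L$, the set of depth-$d$ truncations of these values is the set recorded in $\sigma$. By induction on $d\le L$, every new node has the same $\tau_d^{0,[k]}$ as the nodes it represents. By (T3), each network has the same output on $X$ as on this finite instance. □

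We use $f$ for the common output on infinite instances too.

**Traces.** Let $T$ be a finite tree and $h:T\to X$ a homomorphism. The *$(D,I,s)$-trace* of $h$ is the tree $T$ with each node $z$ decorated by $\tau_s^{D,I}(h(z))$. We always assume that $s\ge1$ or $I=[k]$, so the decorations show the marks. Write
$$X\approx_{D,I,s,K}X'$$
if the same $(D,I,s)$-traces with at most $K$ nodes occur in $X$ and $X'$. A *simple trace* is an $(L,[k],0)$-trace in which each nonzero mark occurs at most once.

**Unfoldings.** Fix $r$, and call the targets $u_i$ with $i\ne r$ *hubs*. The instance $U_rX$ consists of the hubs and of *path nodes* $(\varepsilon,(x_0,\dots,x_\ell))$. Here $\varepsilon\in\{1,2\}$, and $(x_0,\dots,x_\ell)$ is a path of length $\ell\ge0$ in $X$ that avoids the hubs. The projection $\pi$ fixes the hubs and sends a path node to $x_\ell$. Features are inherited through $\pi$.

A path node is adjacent to its *children*, which are its one-step extensions with the same $\varepsilon$. The path nodes therefore form a rooted forest. A hub is adjacent to a node $z$ exactly when it is adjacent to $\pi(z)$ in $X$. The $r$-th target of $U_rX$ is $(1,(u_r))$.

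The map $\pi$ sends $\mathcal N(z)$ onto $\mathcal N(\pi(z))$ and preserves the labels of run $r$. It therefore preserves set colors and all states of the $r$-network, so
$$f(U_rX)=f(X).\tag{1}$$

### A.2 Lifting traces

Fix $r$ and $(D,I,s)$, and put $Y=U_rX$ and $Y'=U_rX'$. For $0\le d\le s$, nodes $y\in Y$ and $y'\in Y'$ are *$d$-matched* if one of the following holds.

- They are hubs with the same mark.
- Both are path nodes, and for each $0\le i\le d$, either both have an $i$-th ancestor or neither does. When these ancestors exist, they have the same mark, and their projections have the same $\tau_d^{D,I}$.

The $0$-th ancestor of a node is the node itself. By (T1), $d$-matched nodes are $d'$-matched for every $d'\le d$.

Let $h:T\to Y$ be a homomorphism from a tree. A *piece* is a component $P$ of the forest obtained from $T$ by deleting the nodes mapped to hubs. Its image $h(P)$ is a subtree of the forest of path nodes. Form a tree $T_P$ from $h(P)$ by adding

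- the $s$ nearest proper ancestors of its top node, or all of them if there are fewer, and
- a new leaf attached to $h(z)$ for each edge $zw$ of $T$ with $z\in P$ and $w\notin P$.

Map $T_P$ to $X$ by $\pi$, sending each new leaf to the corresponding hub $h(w)$. This homomorphism defines the *trace of $T_P$*. Distinct edges leaving $P$ end at distinct nodes of $T$, so $|T_P|\le|T|+s$.

**Lemma 10.** *Suppose the same pairs of targets are adjacent in $X$ and $X'$, and the trace of every $T_P$ occurs in $X'$. Then there is a homomorphism $h':T\to Y'$ such that $h(z)$ and $h'(z)$ are $s$-matched for all $z$.*

*Proof.* Let $g:T_P\to X'$ realize the trace of $T_P$. Since traces show marks, $g$ sends the new leaves to the correct hubs and sends no other node to a hub.

Let $t$ be the top path node of $T_P$. If $t$ is the $r$-th target of $Y$, then $g(t)=u'_r$, and we send $t$ to the $r$-th target of $Y'$. Otherwise we send $t$ to $(2,(g(t)))$. Proceeding downward, send each further path node $z$ of $T_P$ to the extension by $g(z)$ of the image of its parent.

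This map preserves parents, marks, and the types of projections. The image of $t$ has no parent, and $T_P$ contains every ancestor within distance $s$ of a node of $h(P)$. Hence each node of $h(P)$ is $s$-matched with its image.

Do this for every piece, and send hubs to the corresponding hubs. The new leaves ensure that edges between pieces and hubs are preserved. Edges between hubs are preserved by assumption. □

The next lemma shows that an unfolding gains one step of depth for one mark.

**Lemma 11.** *Let $s\ge1$ and $K\ge2$. If $X\approx_{D,I,s,K+s}X'$, then $U_rX\approx_{D,I\cup\{r\},s,K}U_rX'$.*

*Proof.* Two-node traces show that the same targets are adjacent. Lemma 10 therefore applies, in both directions, to all trees with at most $K$ nodes. It remains to show by induction on $d\le s$ that $d$-matched nodes $y,y'$ have the same $\tau_d^{D,I\cup\{r\}}$.

They have the same mark and the same $c_D$. For hubs, the latter follows from one-node traces. This settles $d=0$. For $d\ge1$, let $z$ be a neighbor of $y$. By symmetry, it suffices to find a neighbor $z'$ of $y'$ with the same $\tau_{d-1}^{D,I\cup\{r\}}$.

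If $y$ is a hub, apply Lemma 10 to the edge $yz$. If $z$ is the parent of $y$, take the parent of $y'$. In both cases $z$ and $z'$ are $(d-1)$-matched, and induction applies.

Otherwise $y$ is a path node and $z$ is a child or a hub. Since $\pi(y)$ and $\pi(y')$ have the same $\tau_d^{D,I}$, some neighbor $x'$ of $\pi(y')$ has the same $\tau_{d-1}^{D,I}$ as $\pi(z)$. Let $z'$ be the child of $y'$, or the hub, that projects to $x'$.

- If $d\ge2$, this type shows the mark. So $z,z'$ are corresponding hubs or are both children. They are $(d-1)$-matched, and induction applies.
- If $d=1$, then $\tau_0^{D,I\cup\{r\}}(z)$ is obtained from $\tau_0^{D,I}(\pi(z))$ by replacing the mark $r$, if present, with $0$. The same rule applies to $z'$, so the types agree. □

### A.3 Repeated unfoldings

Given $X_0$, define $X_n=U_{r_n}X_{n-1}$, where $r_1,r_2,\dots$ cycles through $[k]$. Define $X'_n$ from $X'_0$ in the same way.

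**Lemma 12.** *Let $K\ge2$. Suppose that, for every $n$, the instances $X_n$ and $X'_n$ have the same simple traces with at most $K$ nodes. Then $X_n\approx_{L,[k],0,K}X'_n$ for all sufficiently large $n$.*

*Proof.* We use Lemma 10 with $(D,I,s)=(L,[k],0)$. Its adjacency hypothesis follows from simple traces, and $0$-matched nodes have equal decorations.

We induct on the number $q\le K$ of nodes in a trace. All one-node traces are simple. Suppose that traces with fewer than $q$ nodes agree for all $n\ge n_0$. Fix $i\in[k]$, and choose $n_1>n_0$ with $r_{n_1}=i$. We show by induction on $n\ge n_1$ that the $q$-node traces in which the mark $i$ is repeated agree.

Let $h:T\to X_n$ have such a trace. If all the trees $T_P$ have fewer than $q$ nodes, Lemma 10 transfers the trace to $X'_n$. Otherwise some $T_P$ has exactly $q$ nodes. Then $P$ is the only piece, $h$ is injective on $P$, and every other node of $T$ gives a new leaf of $T_P$.

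This is impossible when $r_n=i$, since two nodes with mark $i$ would lie in $P$ and have the same image. So $r_n\ne i$, and hence $n>n_1$. Two new leaves of $T_P$ then map to the hub $u_i$ of $X_{n-1}$. By induction on $n$, the trace of $T_P$ occurs in $X'_{n-1}$, and Lemma 10 applies again.

The other direction is symmetric. Every trace is simple or repeats some nonzero mark, so all $q$-node traces agree for large $n$. □

### A.4 Proof of Theorem 3

*Proof.* Let $X=(G,\mathbf u)$ and $X'=(G',\mathbf u')$ be finite instances in which the same tree queries of depth $L$ with at most $3kL^2$ nodes hold. We show that $f(X)=f(X')$. Put $K=2+kL(L+1)/2$, and note that $K+(k-1)L\le3kL^2$.

**Step 1: Distant targets.** Call an instance *close* if its targets form a connected graph when we join those at distance at most $L$.

Suppose $X$ is not close. Split its targets into two nonempty groups at distance greater than $L$. Move the second group to a disjoint copy of $G$, and then replace that copy by isolated targets with a fixed feature. A network reading in the first group notices neither change. Now replace the first copy by isolated targets with that feature. A network reading in the second group does not notice this. Thus $f$ is constant on instances that are not close.

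Closeness is witnessed by a tree query with at most $1+(k-1)L$ nodes. We may therefore assume that both $X$ and $X'$ are close.

**Step 2: Simple traces.** Add disjoint unmarked copies of $G$ and $G'$ to both instances, obtaining $X^+$ and $X'^+$. This does not change $f$.

Consider trees decorated with values of $c_L$ and with marks, where each nonzero mark is used at most once. Let $\mathcal S(X^+)$ contain those that admit a color-preserving homomorphism to $X^+$ sending marked nodes to their targets. Nodes of mark $0$ may be sent to targets as well.

The sets $\mathcal S(X^+)$ and $\mathcal S(X'^+)$ have the same members with at most $K$ nodes. For trees without a nonzero mark, this follows from the added copies. Any other member of $\mathcal S(X^+)$ maps into $G$. By closeness, we can add its missing targets one at a time along paths of length at most $L$. This gives a tree query with at most $K+(k-1)L$ nodes that holds in $X$, and hence in $X'$. The reverse inclusion is symmetric.

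Next, for $r=1,\dots,k$ in turn, add an unmarked twin of $u_r$ with the same feature and neighbors. The $r$-network does not notice this addition, and set colors are unchanged. Call the resulting instances $X_0$ and $X'_0$.

We claim that the simple traces of every $X_n$ are exactly $\mathcal S(X^+)$. One inclusion follows by composing the projections and sending twins to their originals. For the other, take a homomorphism witnessing membership in $\mathcal S(X^+)$. Redirect each node of mark $0$ that lands on a target to the twin of that target. This realizes the simple trace in $X_0$.

A simple trace also survives each unfolding $U_r$. Delete the tree nodes mapped to hubs. Root each remaining component at its node of mark $r$ if it has one, and arbitrarily otherwise. Send each node to the image of its path from that root, with $\varepsilon=1$. This preserves edges, colors and marks, and proves the claim. The same claim holds for $X'_n$.

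**Step 3: Increasing the depth.** By Lemma 12, there is an $n$ with $X_n\approx_{L,[k],0,K}X'_n$.

Suppose $1\le s\le L$ and the current instances satisfy $\approx_{L-s+1,[k],s-1,K'}$ with $K'\ge 2+ks$. By (T2), they satisfy $\approx_{L-s,\emptyset,s,K'}$. The next $k$ unfoldings use every $r$ once. By Lemma 11, the resulting instances satisfy $\approx_{L-s,[k],s,K'-ks}$.

Applying this for $s=1,\dots,L$ gives
$$X_{n+kL}\approx_{0,[k],L,2}X'_{n+kL}.$$
The one-node traces with mark $1$ agree, so $f(X_{n+kL})=f(X'_{n+kL})$ by (T3). Equation (1) now gives $f(X)=f(X')$.

**The converse.** An $r$-network with max aggregation can compute a one-hot encoding of $c_D$. Root a tree query at $t_r$. For each tree node $z$ and graph node $x$, compute a bit saying whether the subtree below $z$ has a valid homomorphism with $z\mapsto x$. This bit is the conjunction of a color test, a label test if $z=t_i$ with $i\ne r$, and the neighborhood maxima of the bits of the children of $z$. The answer to the query is the bit of $t_r$ at $u_r$. Finitely many queries can run in parallel, and a ReLU network computes any function of finitely many bits. □

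### A.5 Proof of Corollary 4

*Proof.* A tree with two roots consists of the path between them and subtrees hanging from that path. Suppose these subtrees have height at most $H$ and prescribe colors of depth $D$. Whether such a subtree has a valid homomorphism at $x$ is determined by $c_{D+H}(x)$. Hence the tree query is a finite disjunction of path queries of depth $D+H$, and Theorem 3 gives the equivalence. Finally, 1-WL colors determine set colors, so $\mathrm{Corr}$ determines every path query. □

## B Proof of Proposition 5, Theorem 6 and Corollary 7

A partition is *equitable* if nodes in the same class have the same feature, the same label, and equally many neighbors in each class. Its *parameters* are these data together with the class sizes. The stable 1-WL partition is the coarsest equitable partition, and the 1-WL colors of a class are determined by the features, labels and neighbor counts [4, 8].

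**Lemma 13.** *Let $X,X'$ be connected instances with $X\equiv_rX'$. Then their stable partitions in run $r$ have the same parameters. If moreover $u_r$ is alone in its class, then $X\equiv_iX'$ for every $i$.*

*Proof.* By connectivity, the color of $u_r$ determines all stable colors and their neighbor counts. Counting edges between adjacent classes gives the ratios of the class sizes. The class of a labeled node has size one, so the sizes are determined. If $u_r$ is also alone in its class, then all targets form singleton classes in both instances. The two partitions are then equitable, with equal parameters, in every run. □

### B.1 Proof of Proposition 5

*Proof.* A shared function is invariant under each $\equiv_r$, and hence under $\sim$.

Conversely, let $X$ have $N$ nodes. By Lemma 13, its $\sim$-class $\mathcal C$ is finite up to isomorphism. Put $f(Y)=1$ if the targets of $Y$ lie in one component and that component belongs to $\mathcal C$. Put $f(Y)=0$ otherwise.

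Fix $r$ and $Z\in\mathcal C$. Suppose the $r$-th target of an arbitrary instance $Y$ has the same color as that of $Z$ after $3N$ rounds of run $r$. Every node within distance $2N$ of this target then has a round-$N$ color that occurs in $Z$. Such a node is within distance $N-1$ of each labeled node, and so within distance $2N-2$ of the $r$-th target. These nodes therefore form a whole component, which contains all the targets.

In $Z$, the round-$(N-1)$ color determines the round-$N$ color. Hence the round-$(N-1)$ colors form an equitable partition of this component with the same neighbor counts as in $Z$. The component is thus $\equiv_r$-equivalent to $Z$.

It follows that $f(Y)=1$ exactly when the round-$3N$ color of the $r$-th target belongs to a fixed finite list. A sum-aggregation network can maintain indicators of the finitely many colors that occur in $\mathcal C$ in each round. Each update compares the degree and some neighbor counts with fixed integers, which is done by the test $\mathrm{ReLU}(1-|x|)$. So $f$ is shared by ReLU networks, and it separates $X$ from every connected instance outside $\mathcal C$. □

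### B.2 Proof of Theorem 6

*Proof.* We reduce from cubic monotone 1-in-3 SAT, which is NP-complete [5, 10]. There are $n$ variables and $n$ clauses. Each clause contains three distinct variables, and each variable occurs in three clauses. A *solution* makes exactly one variable of each clause true. A solution has $n/3$ true variables, so we may assume that $3$ divides $n$.

**Construction.** As in [3], most nodes come in pairs $z=\{z^0,z^1\}$. Two pairs $y,z$ are matched *straight* by the edges $y^sz^s$, and *crossed* by the edges $y^sz^{1-s}$. There are three special pairs $u,v,w$, and the target link is $(u^0,v^0)$. The seven features identify these three pairs and the following four kinds of nodes: clause, occurrence, variable and tag nodes.

1. *Formula side.* Each clause has two clause pairs $a,a'$ and three occurrence pairs, one for each of its variables. Each of these occurrence pairs is matched with $a$ and with $a'$. Let $\theta$ record which of these matchings are crossed. Each variable has one variable node, adjacent to all six nodes of its three occurrence pairs.
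2. *Reference side.* There are $n$ blocks, each with clause pairs $a,a'$ and occurrence pairs $b,\ell,\ell'$. Match $b$ straight with $a$ and with $a'$. Join $\ell$ completely to $a$, and $\ell'$ completely to $a'$. Divide the $n$ pairs $b$ into triples, and separately divide the $2n$ pairs $\ell,\ell'$ into triples. Each triple has one variable node, adjacent to its six nodes.
3. *Targets.* Match every occurrence pair straight with $v$. Join $u^0$ to all occurrence nodes of the formula side, and $u^1$ to all those of the reference side.
4. *Tags.* Number the occurrence pairs $1,\dots,M$, where $M=6n$. For $i,j\in[M]$, add a tag pair that is completely joined to occurrence pair $i$ and matched straight with $u$. Match it with $w$ straight if $j\le i$, and crossed otherwise.

Finally, match $u$ with $w$ straight to obtain $X_\theta$, and crossed to obtain $X'_\theta$. The reduction outputs $X=X_{\theta_0}$ and $X'=X'_{\theta_0}$, where $\theta_0$ crosses nothing. Both are connected and have $O(n^2)$ nodes. We write $\equiv_u$ for equivalence in the run that labels the first target, and $\equiv_v$ for the other run.

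**The run labeling $u^0$.** Let $\mathcal P$ be the partition whose classes are $v$, the clause pairs, the occurrence pairs, and all remaining nodes as singletons. It is equitable in this run, and its parameters do not depend on $\theta$. Hence
$$X\equiv_uX_\theta\quad\text{and}\quad X'\equiv_uX'_\theta\qquad\text{for every }\theta.\tag{2}$$
On the other hand, $X\not\equiv_uX'$. The node $u^0$ and its neighbor in $w$ have $M(M+1)/2$ common neighbors in $X$ and $M(M-1)/2$ in $X'$. The parameters of the stable partition determine this number.

**Equal path information.** Without labels, the partition by features is equitable, with the same parameters in $X$ and $X'$. These parameters determine the number of paths starting at $u^0$ with any given color sequence. Exchanging the nodes of every two-element class of $\mathcal P$ is an automorphism that fixes $u^0$ and swaps $v^0$ with $v^1$. So exactly half of those paths that end in $v$ end at $v^0$. Thus $X$ and $X'$ have the same $\mathrm{Corr}$.

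**A solution implies $X\sim X'$.** In each clause, let $p$ be the occurrence pair of the true variable, and let $q,q'$ be the other two. Choose $\theta$ as follows.

- Match $p$ straight with both $a$ and $a'$.
- Match $q$ straight with $a$ and crossed with $a'$.
- Match $q'$ crossed with $a$ and straight with $a'$.

Call the pairs $p$ and $b$ *true*, and all other occurrence pairs *false*. Variable nodes and tags inherit the truth value of their occurrence neighbors. Now take $u$, $w$, $\{v^0\}$ and $\{v^1\}$ as classes. Classify clause nodes by superscript, occurrence nodes by truth value and superscript, and variable nodes and tags, separately, by truth value.

This partition is equitable when $v^0$ is labeled:

- A clause node with superscript $s$ has one true neighbor, with superscript $s$, and one false neighbor with each superscript.
- A true occurrence node has two clause neighbors with its own superscript, and a false one has one with each superscript. Every occurrence node also has one neighbor in $u$, its partner in $v$, one variable neighbor and $2M$ tag neighbors.
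- Each side has $n$ true and $2n$ false occurrence pairs. Every node of $u$ or $w$ meets each tag pair once, and $u$ is matched with $w$.
- A variable node has three occurrence neighbors with each superscript. A tag has one with each superscript, one neighbor in $u$, and one in $w$.

The parameters do not depend on how $u$ is matched with $w$. So $X_\theta\equiv_vX'_\theta$, and (2) gives $X\sim X'$.

**No solution implies $X\not\sim X'$.** We first describe the stable partition of $X$ with $u^0$ labeled. Each of its classes is a union of classes of $\mathcal P$. The nodes of $u$ and $w$ are singletons, and $v$ is a class. A node in occurrence pair $i$ has exactly $i$ tag neighbors adjacent to both $u^0$ and $w^0$, so each occurrence pair is a class. Consequently each variable node is a class, and so is each reference clause pair.

Let $Y$ be any connected link with $Y\equiv_uX$. By Lemma 13, its stable partition has the same parameters, and we use the same names for its classes. These parameters force the following structure in $Y$.

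- Every occurrence pair is matched with $v$, and every occurrence node has two clause neighbors.
- Each formula clause node has one neighbor in each of its three occurrence pairs.
- The reference blocks are as in $X$, except that matchings may be crossed.
- Variable nodes and the nodes $u^0,u^1$ have the same occurrence neighbors as in $X$.

Now label the second target of $Y$ instead of the first. Let the *sign* of an occurrence node say whether it is adjacent to the labeled node. Let the sign of a clause node be the majority sign of its three neighbors. Call an occurrence node *pure* if both of its clause neighbors have its sign. Signs and purity are determined by the stable colors of this run.

The two nodes of an occurrence pair have opposite signs. In a reference block, each clause node therefore has the sign of its neighbor in $b$. The nodes of $b$ are pure. The nodes of $\ell$ and $\ell'$ see both signs, so they are not pure. Hence the reference side has the following property:

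> $(*)$ Each clause node has exactly one pure neighbor, and the neighbors of each variable node are either all pure or all impure.

Suppose $u^0$ and $u^1$ had the same stable color. Then every formula occurrence node would share its color with a reference occurrence node. Passing to neighbors, every formula clause node and variable node would also share its color with a reference node. So $(*)$ would hold on the formula side. Setting a variable to true when its neighbors are pure would give a solution, a contradiction.

Only $u^1$ has the same feature as $u^0$, so $u^0$ is alone in its class. By Lemma 13, every link that is $\equiv_v$-equivalent to $Y$ is also $\equiv_u$-equivalent to $Y$. The $\equiv_u$-class of $X$ is therefore closed under $\equiv_v$, and it equals the $\sim$-class of $X$. It does not contain $X'$. □

### B.3 Proof of Corollary 7

*Proof.* The formula consisting of all four triples of four variables has no solution. Apply the construction above to three disjoint copies of it. This gives links $X\not\sim X'$ with the same $\mathrm{Corr}$.

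Let $f$ be the indicator of the class of $X$ from Appendix B.1, and put
$$g(G,u,v)=f(G,u,v)+f(G,v,u).$$
This function is symmetric. Because $f$ is shared by ReLU networks, both terms can be computed in parallel in one run that labels $u$ and reads at $v$. The features of the two targets are invariant under $\sim$, and they differ from each other in $X$. So $f$ vanishes on the reversals of $X$ and $X'$. Hence $g(X)=1$ and $g(X')=0$. □

## C Proof of Proposition 8

*Proof.* Let $f$ be shared, and let $(G,u,v)$ be a link. Form $G_M$ from $M\ge2$ copies of $G$ by identifying all copies of $v$, and keep $u$ in the first copy. In the run labeling $v$, all means are the same as in $G$. Hence $f(G_M,u,v)=f(G,u,v)$.

Now consider the run labeling $u$. By continuity, the states in each layer are bounded uniformly in $M$. Copies $2,\dots,M$ have identical states, and the first copy has weight $1/M$ in the mean at $v$. By induction on the layers, the states at $v$ and in the second copy converge, as $M\to\infty$, to the states of the same network on $G$ with no labeled node. Therefore $f(G,u,v)=\alpha(G,v)$, where $\alpha$ is the output of that unlabeled run.

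Exchanging the roles of the targets gives $f(G,u,v)=\beta(G,u)$ for the unlabeled output $\beta$ of the other network. Both $\alpha$ and $\beta$ depend only on the component of their node. Applying the two identities to a disjoint union gives $\alpha(H,v)=\beta(H',u)$ for all rooted graphs $(H,v)$ and $(H',u)$. Thus $f$ is constant. □
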